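# Antitonic Representations of Propositional Circumscription: Counting the Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kaluzhny and Lehmann characterized the inference operations of the form $\mathcal C(X)=Cn(X,\mathcal S(X))$, where the set of assumptions $\mathcal S(X)$ can only shrink as the set of facts $X$ grows. We ask how many assumptions such a representation must use. We answer for circumscription over $n$ propositional variables, when the assumptions are arbitrary formulas in those variables and the facts are the instances of a given set of patterns.

If all variables are minimized, there are just four possibilities: one assumption; $n-1$ or $n$ assumptions; $\varphi^n$ up to a polynomial factor, where $\varphi$ is the golden ratio; and $2^n$ up to a polynomial factor. Closure properties of the patterns decide between them. The first two cases are exactly those in which the Generalized Closed World Assumption has an antitonic representation for every $n$. Disjunctions of two variables require exactly $2^n-\binom{n}{\lfloor n/2\rfloor}$ assumptions, which is also the worst case for classical Poole systems with $n$ defaults and no constraints. If some variables may be fixed, but none vary, the worst case is at most $n$ or has one of the same two exponential growth rates.

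## 1 Introduction

One way to reason by default is to begin with a stock of assumptions and to withdraw some of them as facts come in. If no additional fact ever restores a withdrawn assumption, the conclusions drawn from the facts $X$ are

$$\mathcal C(X)=Cn(X,\mathcal S(X)),\qquad\text{where } X\subseteq Y\text{ implies }\mathcal S(Y)\subseteq\mathcal S(X).$$

Kaluzhny and Lehmann [7] call this an *antitonic representation*, and they determine which operations have one. Reiter's Closed World Assumption [13] is defined in this form. Finite Poole systems without constraints [12] and McCarthy's Circumscription [10] over a logically finite language can be put in this form. Minker's Generalized Closed World Assumption [11] cannot.

Every assumption ever used belongs to $\mathcal S(\emptyset)$, which we call the *stock* of the representation. Lemma 2 of [7] identifies the largest representation, and Theorem 5 of [7] concerns representations with a finite stock. How small can the stock be? The Closed World Assumption on $n$ variables uses only the $n$ negative literals, and on Horn facts it agrees with circumscription. We determine, for every kind of facts given by propositional patterns, how the stock required by circumscription grows with $n$.

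The answer has two gaps. Either the negative literals suffice, or exponentially many assumptions are needed, however long they are allowed to be. In the latter case the base of the exponential is either $2$ or $\varphi=(1+\sqrt5)/2$. Facts of the form $p\oplus q\oplus r$, for example, have base $\varphi$. Throughout, assumptions may not mention new variables, and circumscription has no varying variables.

We know of no earlier study of this number, but some work may look close to it. Gelfond, Przymusinska and Przymusinski [6] describe circumscription by added assumptions, without requiring antitonicity. Cadoli, Donini, Liberatore and Schaerf [2] compare the space that different formalisms need for a knowledge base. We count formulas shared by all knowledge bases, and our lower bounds need no complexity-theoretic hypothesis. The method of classifying sets of patterns is Schaefer's [14], and Durand, Hermann and Nordh [3] carried it out for the complexity of minimal inference. Computational difficulty does not predict the size of the stock. Consistency is NP-complete for facts of the form "exactly one of $p,q,r$" [14], and yet $n$ assumptions suffice for them.

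We fix a set $V$ of $n\ge3$ propositional variables and let $Cn$ be classical consequence. A *world* is a subset of $V$, identified with the valuation that makes exactly its elements true. A set $P\subseteq V$ of variables is *minimized*, and the others are *fixed*. We write $y<x$ if $y\subsetneq x$ and $x\setminus y\subseteq P$. Circumscription sends $X$ to the set $\mathcal C(X)$ of formulas true in all $<$-minimal models of $X$.

Let $\Gamma$ be any set, finite or infinite, of satisfiable propositional formulas, called *patterns*. A *fact* is a formula $g\sigma$, where $g\in\Gamma$ and $\sigma$ maps the variables of $g$ into $V$, not necessarily injectively. A world $x$ satisfies $g\sigma$ iff its *pullback* $\sigma^{-1}(x)$ satisfies $g$. We write $Th(x_1,\dots,x_k)$ for the set of facts true in all of $x_1,\dots,x_k$.

A representation of circumscription is an antitonic map $\mathcal S$ from sets of facts to sets of arbitrary formulas over $V$, such that the models of $X\cup\mathcal S(X)$ are exactly the minimal models of $X$. We denote by $\alpha_\Gamma(n)$ the least size of a stock when $P=V$. We denote by $\beta_\Gamma(n)$ the maximum, over all $P\subseteq V$, of the least size of a stock.

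We need two classical results, from [1] and [4] respectively.

**Lemma 1.**

1. *The subsets of an $n$-element set can be partitioned into $\binom{n}{\lfloor n/2\rfloor}$ chains in which consecutive members differ by one element.*
2. *If every cycle of length at least four in an $n$-vertex graph has a chord, the graph has at most $n$ maximal cliques.*

## 2 Stocks of assumptions

Antitonicity compares arbitrary sets of facts. We first show that only the theories of two or three worlds matter.

**Definition 1.** A *pair* consists of two worlds $y<x$. Its *blocks* are

$$A=y,\qquad B=x\setminus y,\qquad O=V\setminus x.$$

The pair *defeats* a world $z$ if $z$ is not a minimal model of $Th(y,x,z)$. A formula *serves* the pair if it is false in $x$, and every world in which it is false is defeated by the pair.

Notice that $(y,x)$ defeats every $z>y$, including $x$. It may defeat other worlds too, because $Th(y,x,z)$ may have more than three models.

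**Lemma 2.** *A set $D$ of formulas includes the stock of some representation iff every pair is served by a member of $D$.*

**Proof:** Suppose $\mathcal S(\emptyset)\subseteq D$, and let $(y,x)$ be a pair. The world $x$ is a nonminimal model of $Th(y,x)$, so some $d\in\mathcal S(Th(y,x))\subseteq D$ is false in $x$. Let $d$ be false in $z$. By antitonicity, $d\in\mathcal S(Th(y,x,z))$. Hence $z$ is not a minimal model of $Th(y,x,z)$, and $d$ serves the pair.

Conversely, let $\mathcal S(X)$ consist of the members of $D$ that serve some pair of models of $X$. This map is antitonic. A nonminimal model of $X$ is the upper world of such a pair, and so violates $\mathcal S(X)$. Suppose a model $z$ of $X$ violates some $d\in\mathcal S(X)$, and let $(y,x)$ be a pair of models of $X$ served by $d$. Then $Th(y,x,z)$ has a model below $z$. Since $X\subseteq Th(y,x,z)$, the world $z$ is not a minimal model of $X$. ∎

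The map just constructed depends only on the models of $X$. Requiring $\mathcal S$ to be right-absorbing, as in Theorem 2 of [7], therefore costs no additional assumptions.

Our first theorem settles the worst case. In classical logic, a finite Poole system without constraints concludes from $X$ whatever holds in those models of $X$ whose set of violated defaults is minimal under inclusion. Circumscription with $P=V$ is the system whose defaults are the negative literals.

**Theorem 1.** *Every classical Poole system with $n$ defaults and no constraints has an antitonic representation, valid for arbitrary sets of premises, with a stock of at most*

$$2^n-\binom{n}{\lfloor n/2\rfloor}$$

*formulas. In particular, this number bounds $\alpha_\Gamma(n)$ for every $\Gamma$. It equals $\alpha_\Gamma(n)$ whenever $\Gamma$ contains $p\vee q$.*

**Proof:** Call the set of defaults violated by a model its *type*, and put $h=\lfloor n/2\rfloor$. For each set $u$ of defaults with $|u|\ne h$, choose a Boolean combination $d_u$ of the defaults as follows.

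- If $|u|<h$, it is false exactly in the models whose type strictly includes $u$. Put it in $\mathcal S(X)$ when $X$ has a model whose type is included in $u$.
- If $|u|>h$, it is false exactly in the models whose type includes $u$. Put it in $\mathcal S(X)$ when $X$ has a model whose type is strictly included in $u$.

The map $\mathcal S$ is antitonic, and the models of $X$ of minimal type satisfy $\mathcal S(X)$. If $y\subsetneq x$ are types of models of $X$, then $|y|<h$ or $|x|>h$. Accordingly, $d_y$ or $d_x$ belongs to $\mathcal S(X)$ and excludes all models of type $x$. This proves the upper bound.

Now let $P=V$ and $p\vee q\in\Gamma$. We claim that $(y,x)$ defeats only strict supersets of $y$. Let $z$ be any other world, let $w\subsetneq z$, and choose $p\in z\setminus w$. If $z=y$, put $q=p$. Otherwise choose $q\in y\setminus z$. The fact $p\vee q$ is true in $y,x,z$ and false in $w$. This proves the claim.

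We finish with a fooling-set argument, as used in communication complexity [8]. Consecutive members of the chains of Lemma 1 form $2^n-\binom nh$ pairs. Two distinct such pairs $(y,x)$ and $(y',x')$ have $y\ne y'$ and $x\ne x'$. If one formula served both, the claim would give $y\subsetneq x'$ and $y'\subsetneq x$. Then $|y|=|y'|$, and $x=y\cup y'=x'$, a contradiction. Lemma 2 gives the lower bound. ∎

## 3 Subtractive patterns

Smaller stocks arise when some models of a pattern force the existence of others.

**Definition 2.** The following conditions are required for every $g\in\Gamma$ and all models $x,y,z$ of $g$. The set $\Gamma$ is

- *0-valid* if $\emptyset$ is a model of $g$;
- *Horn* if $x\cap z$ is a model of $g$;
- *subtractive* if $z\setminus(x\setminus y)$ is a model of $g$ whenever $y\subseteq x$;
- *weakly subtractive* if $z\setminus(x\setminus y)$ is a model of $g$ whenever $y\subseteq x$ and $x\setminus y\subseteq z$.

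Pullbacks preserve Boolean operations, so each property passes from the patterns to every set of facts. The first two properties are standard [14]. The last is invariance under the partial Maltsev operation studied by Lagerkvist and Wahlström [9], restricted to arguments with $y\subseteq x$.

The pattern "exactly one of $p,q,r$" is subtractive, since its distinct models are incomparable. Any linear equation over an abelian group, with unknowns taking the values $0$ and $1$, is weakly subtractive: the characteristic vector of the required model is $z-x+y$. In particular, $p\oplus q\oplus r$ is weakly subtractive. It is neither 0-valid nor Horn, and the models $y=\{p\}$, $x=\{p,q,r\}$, $z=\{q\}$ show that it is not subtractive.

**Lemma 3.** *Suppose $\Gamma$ is subtractive, or that $P=V$ and $\Gamma$ is 0-valid or Horn. Then $\neg p$ serves every pair with $p\in B$.*

**Proof:** Let $p\in z$. In the three cases respectively, $z\setminus B$, $\emptyset$ and $z\cap y$ is a model of $Th(y,x,z)$ below $z$. ∎

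For lower bounds we argue in the opposite direction, and obtain a closure property from a single defeat. We use the following *substitution principle*, familiar from the theory of partial polymorphisms [5]. Suppose $w$ satisfies $Th(u_1,\dots,u_k)$ and $\sigma$ pulls every $u_i$ back to a model of $g\in\Gamma$. Then $\sigma$ pulls $w$ back to a model of $g$, because $g\sigma\in Th(u_1,\dots,u_k)$.

Say that worlds $z_1,\dots,z_k$ *split* a set $U$ if, for each $J\subseteq\{1,\dots,k\}$, some variable of $U$ belongs to exactly those $z_i$ with $i\in J$. A single world splits $U$ iff it meets $U$ without including it.

**Lemma 4.** *Let $z_1,\dots,z_k$ split both blocks $A$ and $O$ of a pair $(y,x)$, and let $r\in A\cap z_1\cap\dots\cap z_k$. Let $u$ be one of $y,z_1,\dots,z_k$, and let $w\subseteq u$ satisfy $Th(y,x,z_1,\dots,z_k)$.*

1. *If $r\notin w$, then $\Gamma$ is 0-valid.*
2. *If $r\in w$ and $u\setminus w\not\subseteq B$, then $\Gamma$ is Horn.*

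**Proof:** The variable $r$ belongs to all the listed worlds $y,x,z_1,\dots,z_k$. Choose $s\in O$ belonging to none of them, so that $s\notin w$. Let $x',z'$ be models of $g\in\Gamma$.

For part 1, send the variables of $x'$ to $r$ and the others to $s$. Every listed world pulls back to $x'$, and $w$ pulls back to $\emptyset$.

For part 2, choose $t\in u\setminus(w\cup B)$. Since $A$ and $O$ are split, some variable $\bar t$ belongs to exactly those listed worlds that omit $t$. In particular, $\bar t\notin w$. Send $x'\cap z'$ to $r$, send $z'\setminus x'$ to $t$, send $x'\setminus z'$ to $\bar t$, and send the remaining variables to $s$. Every listed world pulls back to $x'$ or $z'$, and $w$ pulls back to $x'\cap z'$. ∎

**Lemma 5.** *Let $(y,x)$ defeat a world $z$ that splits $A$ and $O$. Assume one of the following:*

1. *$\Gamma$ is neither 0-valid nor Horn;*
2. *$\Gamma$ is not Horn, and $A\cap z$ contains a fixed variable;*
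3. *$P=B$.*

*Then $\Gamma$ is weakly subtractive. If also $B\not\subseteq z$, it is subtractive.*

**Proof:** Let $w<z$ satisfy $Th(y,x,z)$. We first check that $z\setminus w\subseteq B$. In case 3 this follows from the definition of $<$. In the other cases $w$ contains a variable of $A\cap z$, either by Lemma 4(1) or because that variable is fixed. Lemma 4(2) then applies.

The world $z$ cuts the three blocks into six cells, of which only $B\setminus z$ can be empty. Choose a representative in each nonempty cell, taking the representative of $B\cap z$ from $z\setminus w$.

Let $y',x',z'$ be models of $g\in\Gamma$ with $y'\subseteq x'$. If $B\subseteq z$, assume also $x'\setminus y'\subseteq z'$. Send each variable of $g$ to the representative whose memberships in $y,x,z$ match its own memberships in $y',x',z'$. This substitution pulls $y,x,z$ back to $y',x',z'$. It pulls $w$ back to $z'\setminus(x'\setminus y')$, which is therefore a model of $g$. ∎

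## 4 The golden ratio

For weakly subtractive facts, a pair gives two reasons to reject a world: the world may lie above $y$, or it may include $B$. A stock need only provide for one of the two. Balancing them produces the golden ratio. The construction adapts the usual random covering of the disjointness relation (see [8]).

**Lemma 6.** *If $\Gamma$ is weakly subtractive, then for every $P$ there is a stock of at most $2n\varphi^n$ formulas.*

**Proof:** Put $Q=V\setminus P$. Choose $I\subseteq P$ by including each variable independently with probability $\varphi^{-2}$. Each is then excluded with probability $1-\varphi^{-2}=\varphi^{-1}$. Independently choose $K\subseteq Q$ uniformly. Let a fair coin select one of two formulas:

- $d_I$, false exactly in the worlds that include $I$;
- $d_{I,K}$, false exactly in the worlds $z$ with $I\subseteq z$ and $z\cap Q=K$.

Fix a pair and a variable $p\in B$. Write $a=|A\cap P|$, $b=|B|$, $c=|O\cap P|$ and $f=|Q|$, so that $a+b+c+f=n$.

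If $B\subseteq I\subseteq x$, then $d_I$ serves the pair. Indeed, for any $z\supseteq I$, weak subtractivity makes $z\setminus B$ a model of $Th(y,x,z)$ below $z$. This event has probability $\varphi^{-2b-c}$.

If $(A\cap P)\cup\{p\}\subseteq I\subseteq x$ and $K=x\cap Q$, then $d_{I,K}$ serves the pair, since it is false in $x$ and only in worlds above $y$. This event has probability $2^{-f}\varphi^{-2a-2-c}$.

Since $2<\varphi^2$, the product of these two probabilities is at least $\varphi^{-2n-2}$. Their average is therefore at least $\varphi^{-n-1}$.

Draw $N=\lceil n\varphi^{n+1}\ln3\rceil\le2n\varphi^n$ formulas independently. There are fewer than $3^n$ pairs, so the expected number of unserved pairs is less than $3^n\exp(-N\varphi^{-n-1})\le1$. Some choice serves all pairs, and Lemma 2 applies. ∎

The assumptions just used are clauses. To show that arbitrary formulas cannot do much better, we need a combinatorial lemma.

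**Lemma 7.** *Let $\mathcal F$ be a family of partitions $(A,B,O)$ of $V$. Suppose that, for any members $(A,B,O)$ and $(A',B',O')$, the set $O'$ is disjoint from $A$ or from $B$. Then there is a family $\mathcal W$ of at most $n$ sets with the following property. For each $(A,B,O)\in\mathcal F$, some $W\in\mathcal W$ includes $O$ and is disjoint from $A$ or from $B$.*

**Proof:** Join two distinct variables by an edge unless some member of $\mathcal F$ puts one in $A$ and the other in $B$. By hypothesis, the third block of every member is a clique.

Consider a cycle of length at least four, and two nonconsecutive vertices on it. If they are adjacent, the cycle has a chord. Otherwise some member $(A,B,O)$ puts one in $A$ and the other in $B$. No edge joins $A$ to $B$, so each of the two arcs between them has an interior vertex in $O$. These two vertices are adjacent, and again the cycle has a chord.

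Take for $\mathcal W$ the maximal cliques. By Lemma 1 there are at most $n$ of them. Each $O$ lies in one, and no clique meets both $A$ and $B$. ∎

**Lemma 8.** *Let $\Gamma$ be neither Horn nor subtractive. Suppose either that $P=V$ and $\Gamma$ is not 0-valid, or that exactly one variable is fixed. Then every stock has at least $\varphi^{n-4}/n^2$ members.*

**Proof:** Choose distinct variables $r_A,r_B,r_O$, taking for $r_A$ the fixed variable if there is one. Put $m=n-3$, and let $0\le k\le m/2$. Consider the pairs whose blocks satisfy

$$r_A\in A,\qquad r_B\in B,\qquad r_O\in O,\qquad |A|=|B|=k+1.$$

There are $\binom mk\binom{m-k}{k}$ of them. Let $\mathcal F$ consist of those served by one given formula.

We check the hypothesis of Lemma 7. If $(A,B,O)$ and $(A',B',O')$ belong to $\mathcal F$, the first defeats $z=V\setminus O'$. Suppose $O'$ meets both $A$ and $B$. Then $B\not\subseteq z$, and $z$ splits $A$ because $r_A\in z$. The sets $O$ and $O'$ are distinct, have the same size and share $r_O$, so $z$ splits $O$ as well. Lemma 5 makes $\Gamma$ subtractive, a contradiction.

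Let $W$ be one of the sets given by Lemma 7. A partition with $O\subseteq W$ and $W\cap A=\emptyset$ is determined by $B$, since $O=W\setminus B$. At most $\binom mk$ of our partitions have this form. The same holds with $A$ and $B$ exchanged. Hence $|\mathcal F|\le2n\binom mk$, and by Lemma 2 every stock has at least

$$\frac1{2n}\binom{m-k}{k}$$

members. The sum $\sum_k\binom{m-k}{k}$ is the Fibonacci number $F_{m+1}\ge\varphi^{m-1}$, and it has at most $n/2$ terms. Choosing its largest term gives the result. ∎

## 5 Growth rates

We can now classify all sets of patterns. We begin with the case in which every variable is minimized.

**Theorem 2.** *Let $\Gamma$ be any set of satisfiable patterns, and let $n\ge3$.*

1. *If $\Gamma$ is 0-valid, then $\alpha_\Gamma(n)=1$.*
2. *Otherwise, if $\Gamma$ is Horn or subtractive, then $n-1\le\alpha_\Gamma(n)\le n$.*
3. *Otherwise, if $\Gamma$ is weakly subtractive, then $\varphi^{n-4}/n^2\le\alpha_\Gamma(n)\le2n\varphi^n$.*
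4. *In all remaining cases, $2^{n-3}/n\le\alpha_\Gamma(n)\le2^n-\binom{n}{\lfloor n/2\rfloor}$.*

**Proof:** In case 1, the conjunction of all negative literals serves every pair. At least one formula is needed, since pairs exist.

In case 2, the upper bound follows from Lemmas 2 and 3. For the lower bound, take a pattern that is false in $\emptyset$, and a model of it. Replace the variables of that model by $p$ and the others by $q$. The resulting formula $\rho(p,q)$ is true in $\{p\}$ and false in $\emptyset$.

Write $V=\{p_1,\dots,p_n\}$ and $x_j=\{p_1,\dots,p_j\}$. For $1\le j<k\le n-1$, the facts $\rho(p_i,p_n)$ with $i\le j$ hold in $x_j$, $x_{k-1}$ and $x_k$. Every proper subset of $x_j$ violates one of them. Thus $(x_{k-1},x_k)$ does not defeat $x_j$. The $n-1$ pairs $(x_{k-1},x_k)$, $1\le k\le n-1$, therefore require different formulas.

Case 3 follows from Lemmas 6 and 8.

In case 4, the upper bound is Theorem 1. Choose distinct variables $r_A,r_B,r_O$, put $m=n-3$, and consider the pairs with

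$$B=\{r_B\},\qquad r_A\in A,\qquad r_O\in O,\qquad |A|=\lfloor m/2\rfloor+1.\tag{1}$$

The upper world of any one of them splits the blocks $A$ and $O$ of every other. Since $\Gamma$ is not weakly subtractive, Lemma 5 shows that no formula serves two of them. Their number is $\binom{m}{\lfloor m/2\rfloor}\ge2^{n-3}/n$. ∎

When variables may be fixed, only the two subtraction properties decide the exponential rate.

**Theorem 3.** *Let $\Gamma$ be any set of satisfiable patterns, and let $n\ge3$.*

1. *If $\Gamma$ is subtractive, then $\beta_\Gamma(n)\le n$.*
2. *If $\Gamma$ is weakly subtractive but not subtractive, then $\varphi^{n-4}/n^2\le\beta_\Gamma(n)\le2n\varphi^n$.*
3. *If $\Gamma$ is not weakly subtractive, then $2^{n-3}/n\le\beta_\Gamma(n)\le2^n$.*

**Proof:** Part 1 follows from Lemmas 2 and 3.

For part 2, notice that a Horn, weakly subtractive set is subtractive. Given models $y\subseteq x$ and $z$, apply weak subtractivity to $y\cap z\subseteq x\cap z$ and $z$. Hence our $\Gamma$ is not Horn. Lemma 8, with one fixed variable, gives the lower bound. Lemma 6 gives the upper bound.

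For part 3, take $P=\{r_B\}$ and the pairs described in (1). By the third case of Lemma 5, they again require different formulas. For the upper bound, whatever $P$ is, a formula false only in $x$ serves every pair with upper world $x$. ∎

Fixing variables can thus move a pattern from one end of the classification to the other. The pattern $p\to q$ is 0-valid, so $\alpha_\Gamma(n)=1$. Its models $y=\emptyset$, $x=\{q\}$, $z=\{p,q\}$ violate weak subtractivity, so $\beta_\Gamma(n)\ge2^{n-3}/n$.

## 6 The Generalized Closed World Assumption

In this section $P=V$. Minker's operation is

$$\mathcal G(X)=Cn\bigl(X,\{\neg p: p\text{ belongs to no minimal model of }X\}\bigr).$$

Kaluzhny and Lehmann use the facts $p$ and $p\vee q$ to show that it has no antitonic representation. We show that such a failure occurs precisely when circumscription needs an exponential stock.

**Theorem 4.** *For a set $\Gamma$ of satisfiable patterns, these conditions are equivalent:*

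1. *$\alpha_\Gamma(n)=2^{o(n)}$;*
2. *for every $n\ge3$, $\mathcal G$ and $\mathcal C$ agree on all sets of facts;*
3. *for every $n\ge3$, the restriction of $\mathcal G$ to sets of facts has an antitonic representation.*

**Proof:** By Theorem 2, condition 1 says that $\Gamma$ is 0-valid, Horn or subtractive.

Assume 1. Let $y<x$ be models of $X$, and let $p\in x\setminus y$. By Lemma 3, the pair defeats every world containing $p$. So no minimal model of $X$ contains $p$, and $x$ violates $\mathcal G(X)$. All minimal models of $X$ satisfy $\mathcal G(X)$, and 2 follows. Condition 2 implies 3 by Theorem 1.

Assume 3, and suppose $\Gamma$ is neither 0-valid nor Horn. We must show that it is subtractive. For $k=1$ and then for $k=2$, construct a pair $(y,x)$ and worlds $z_1,\dots,z_k$ as follows. Take one variable for each choice of a block and of memberships in the $z_i$, except that no variable lies in $B$ and outside all the $z_i$. This uses five variables for $k=1$ and eleven for $k=2$. Put

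$$X=Th(y,x),\qquad Y=Th(y,x,z_1,\dots,z_k).$$

We first show that no minimal model $v$ of $X$ meets $B$. Such a $v$ would omit some $r\in A$, as otherwise $y<v$. Given a model of a pattern and any $s\in O$, send the variables of the model to $r$ and the others to $s$. If $s\notin v$, the substitution principle makes $\Gamma$ 0-valid. So $O\subseteq v$, and the same substitution shows that the models of each pattern are closed under complement. Then $O=V\setminus x$ is a model of $X$ strictly included in $v$, a contradiction.

It follows that $x$ violates $\mathcal G(X)$. If $\mathcal S$ represents $\mathcal G$, then $x$ violates $\mathcal S(X)\subseteq\mathcal S(Y)$, and hence $\mathcal G(Y)$. Since $x$ satisfies $Y$, some $p\in x$ belongs to no minimal model of $Y$. By Lemma 4, $y$ is a minimal model of $Y$, so $p\in B$. By symmetry we may assume $p\in z_1$. Choose a minimal model $w\subseteq z_1$ of $Y$. Lemma 4 gives

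$$\emptyset\ne z_1\setminus w\subseteq B.$$

For $k=1$, this shows that the pair defeats $z_1$. By Lemma 5, $\Gamma$ is weakly subtractive.

For $k=2$, write $B\cap z_1=\{b_1,b_{12}\}$, where only $b_{12}$ belongs to $z_2$. Let $y',x',z'$ be models of a pattern, with $y'\subseteq x'$. There are two cases.

- Suppose $b_{12}\notin w$. Use the substitution that pulls $y,x,z_1,z_2$ back to $y',x',z',x'$. It pulls $w$ back to $z'\setminus(x'\setminus y')$, which is therefore a model.
- Otherwise $w=z_1\setminus\{b_1\}$. Use the substitution that pulls $y,x,z_1,z_2$ back to $y',x',x',z'$. It shows that $x''=y'\cup(x'\cap z')$ is a model. Weak subtractivity applies to $y'\subseteq x''$ and $z'$, and again yields the model $z'\setminus(x'\setminus y')$.

Both substitutions exist, because one of $z_1,z_2$ pulls back to $x'$, so the omitted combination of memberships is never needed. Thus $\Gamma$ is subtractive. ∎

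## 7 Conclusion and open problems

We can now attach a cost to the systems named in the introduction. The Closed World Assumption uses $n$ assumptions. A classical Poole system with $n$ defaults and no constraints needs at most $2^n-\binom{n}{\lfloor n/2\rfloor}$, and may need that many. Circumscription of all variables has a subexponential stock exactly for those kinds of facts on which it coincides with the Generalized Closed World Assumption, and then the negative literals suffice. For every other kind of facts, the growth rate is $\varphi$ or $2$.

Three questions remain. Our bounds leave polynomial factors undetermined, and we do not know the exact order of $\alpha_\Gamma(n)$ for $p\oplus q\oplus r$. We have not treated circumscription with varying variables or priorities. Lemma 2 holds for any strict order on worlds and would apply there, but other growth rates may appear. Finally, our lower bounds concern assumptions written in the original variables, and we leave open the classification when auxiliary variables are allowed.

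## References

[1] N. G. de Bruijn, C. van Ebbenhorst Tengbergen and D. Kruyswijk. On the set of divisors of a number. *Nieuw Archief voor Wiskunde* (2), 23:191–193, 1951.

[2] M. Cadoli, F. M. Donini, P. Liberatore and M. Schaerf. Space efficiency of propositional knowledge representation formalisms. *Journal of Artificial Intelligence Research*, 13:1–31, 2000.

[3] A. Durand, M. Hermann and G. Nordh. Trichotomies in the complexity of minimal inference. *Theory of Computing Systems*, 50:446–491, 2012.

[4] D. R. Fulkerson and O. A. Gross. Incidence matrices and interval graphs. *Pacific Journal of Mathematics*, 15:835–855, 1965.

[5] D. Geiger. Closed systems of functions and predicates. *Pacific Journal of Mathematics*, 27:95–100, 1968.

[6] M. Gelfond, H. Przymusinska and T. Przymusinski. On the relationship between circumscription and negation as failure. *Artificial Intelligence*, 38:75–94, 1989.

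[7] Y. Kaluzhny and D. Lehmann. Deductive nonmonotonic inference operations: antitonic representations. *Journal of Logic and Computation*, 5:111–122, 1995. arXiv:cs/0203003.

[8] E. Kushilevitz and N. Nisan. *Communication Complexity*. Cambridge University Press, 1997.

[9] V. Lagerkvist and M. Wahlström. Kernelization of constraint satisfaction problems: a study through universal algebra. In *Principles and Practice of Constraint Programming (CP 2017)*. arXiv:1706.05941.

[10] J. McCarthy. Circumscription, a form of non-monotonic reasoning. *Artificial Intelligence*, 13:27–39, 1980.

[11] J. Minker. On indefinite databases and the closed world assumption. In *6th Conference on Automated Deduction*, LNCS 138, pages 292–308. Springer, 1982.

[12] D. Poole. A logical framework for default reasoning. *Artificial Intelligence*, 36:27–47, 1988.

[13] R. Reiter. On closed world data bases. In H. Gallaire and J. Minker, editors, *Logic and Data Bases*, pages 55–76. Plenum, 1978.

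[14] T. J. Schaefer. The complexity of satisfiability problems. In *Proceedings of the 10th ACM Symposium on Theory of Computing*, pages 216–226, 1978.
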